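# Positive Euclidean representations and averaged higher-order Cheeger inequalities for hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the Laplacian eigenvalues of a connected hypergraph or weighted graph. Let $\Lambda_k$ be the least number such that some $k$ disjoint clusters all have Dirichlet eigenvalue at most $\Lambda_k$. The ratio $\Lambda_k/\lambda_k$ can be of order $\log k$. We show that this loss disappears on average. If $\sum_j e^{-t\lambda_j}=k$, then there are exactly $k$ disjoint clusters whose Dirichlet eigenvalues add up to at most $C\sum_j\lambda_je^{-t\lambda_j}$, where $C$ is an absolute constant. Every power mean of $\lambda_2,\dots,\lambda_n$ agrees with the same mean of $\Lambda_2,\dots,\Lambda_n$ up to an absolute factor. For a single eigenvalue we prove $1/\lambda_k\le C\sum_{k/2<l\le k^2}1/(l\Lambda_l)$. These results follow from a representation theorem: a Euclidean representation with nonnegative coordinates, whose matrix of second moments has trace $k$ and is bounded by the identity, can be turned into $k$ disjoint clusters at a constant multiple of its cost.

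## 1. Introduction

The *Laplacian* of a hypergraph $H$, introduced by Bolla [2], is the matrix of the quadratic form that adds up the variances of the edges when the vertices are placed in a Euclidean space. Her Representation Theorem identifies the sum of its $k$ smallest eigenvalues with the least cost of an orthonormal placement in $R^k$. From it she derives

$$c_n\theta_k(H)\le\sum_{j=1}^k\lambda_j\le\nu_k(H).$$

Here $\theta_k(H)$ is the least number of edges cut by a $k$-partition, $\nu_k(H)$ is the minimal weighted $k$-cut, and $c_n$ is of order $n^{-3}$. This leaves the question of what the spectrum guarantees about clusterings, with constants that do not deteriorate as the problem grows.

The higher-order Cheeger inequalities remove the dependence on $n$. For the normalized Laplacian and the $k$-way expansion $\phi_k$, Lee, Oveis Gharan and Trevisan [9] proved $\phi_k\le C\sqrt{\lambda_{2k}\log k}$, and Louis, Raghavendra, Tetali and Vempala [11] obtained a similar bound. Li [10] has recently proved

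$$\phi_k\le C\sqrt{\lambda_k\log(k+1)},\tag{1.1}$$

and reports an independent proof by Lau. The logarithm in (1.1) is necessary. In [9, Theorem 4.10] it is avoided for a constant fraction of $k$ clusters when the spectrum has a multiplicative gap of order $\log^2k$.

In this paper we compare the whole spectrum with the whole sequence of optimal clusterings. The resulting inequalities have absolute constants and hold for every connected hypergraph. We measure a cluster by its Dirichlet eigenvalue, following Miclo [13], and bounds for cuts then follow from Cheeger's argument. Let $\kappa_k$ be the least sum, and $\Lambda_k$ the least maximum, of the Dirichlet eigenvalues of $k$ disjoint clusters.

Theorem 2.4 states that $\kappa_k$ is, up to an absolute factor, the least cost of a *positive* Euclidean representation of mass $k$. The heat flow supplies such representations, and so Theorem 3.1 gives

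$$\sum_{j=1}^k\lambda_j\le\kappa_k\le C\sum_{j=1}^n\lambda_je^{-t\lambda_j},\qquad\text{where }\sum_{j=1}^ne^{-t\lambda_j}=k.$$

Both sides are sums of eigenvalues with weights in $[0,1]$ of total $k$. Smallness of the left side is Bolla's necessary condition for a good clustering. Smallness of the right side is a sufficient condition, with no loss in $n$ or $k$.

Theorem 3.2 shows that the sequences $(\lambda_k)$ and $(\Lambda_k)$ have the same power means of every order, up to an absolute factor. The order $-\infty$ corresponds to Cheeger's inequality, the order $-1$ to effective resistances, and the order $0$ to spanning trees. Theorem 3.3 replaces the logarithm by an explicit sum,

$$\frac1{\lambda_k}\le C\sum_{k/2<l\le k^2}\frac1{l\Lambda_l}.$$

So the logarithm is lost only where $\Lambda_l$ grows very slowly. In particular, a lower bound of Weyl type holds for the eigenvalues if and only if it holds for the clusterings (Corollary 3.4).

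The closest earlier results of this shape assume an inequality for *every* set of a given size. They include the eigenvalue bounds of Grigor'yan [7] and of Chung and Yau [5], and the mixing bounds of Lovász and Kannan [12] and of Goel, Montenegro and Tetali [6]. Our bounds depend only on how many *disjoint* good clusters there are, whatever their sizes. The use of a differential inequality along the heat flow goes back to Nash [14]. Arora, Barak and Steurer [1] used traces of random walks to find one small set of small expansion. Nonnegative factorizations were proposed as a relaxation of clustering by Zass and Shashua [15].

The proofs are collected in Section 4. Section 5 shows by examples what is sharp and what is not.

## 2. Positive Euclidean representations

Let $H=(V,E)$ be a connected hypergraph on $n\ge2$ vertices. For $u\ne v$ put $w_{uv}=\sum_{e\ni u,v}1/|e|$. Give the vertices weights $\mu_v>0$, and equip functions on $V$ with the inner product $\langle f,g\rangle=\sum_v\mu_vf(v)g(v)$. The operator

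$$(\boldsymbol Bf)(u)=\frac1{\mu_u}\sum_{v\neq u}w_{uv}\,(f(u)-f(v))$$

is self-adjoint. It has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and orthonormal eigenfunctions $f_1,\dots,f_n$. Put $\Delta=\max_u\mu_u^{-1}\sum_{v\ne u}w_{uv}$.

For $\mu\equiv1$ this is the Laplacian of [2], and $\Delta$ is at most the largest valency. For $\mu_u=\sum_{v\ne u}w_{uv}$ it is the normalized Laplacian, and $\Delta=1$. The edges enter only through the numbers $w_{uv}$, and all the results hold for every connected weighted graph. The letters $C$ and $c$ denote positive absolute constants, whose values may change from line to line.

A *Euclidean representation* $X$ assigns a vector $x_v\in R^d$ to each vertex. Its *cost* and its *mass* are

$$L(X)=\sum_{\{u,v\}}w_{uv}\|x_u-x_v\|^2,\qquad m(X)=\sum_v\mu_v\|x_v\|^2 .$$

A function is a one-dimensional representation, with $L(f)=\langle f,\boldsymbol Bf\rangle$. By [2, Theorem 2.2], which is Ky Fan's principle, the least cost subject to $\sum_v\mu_vx_vx_v^{\mathrm T}=I_k$ is

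$$S_k:=\lambda_1+\dots+\lambda_k .$$

It is attained by the *optimal representation* $x_v^*=(f_1(v),\dots,f_k(v))$.

**Definition 2.1.** The *Dirichlet eigenvalue* and the *expansion* of a non-empty set $U\subseteq V$ are

$$\lambda(U)=\min_{f\ne0,\ \operatorname{supp}f\subseteq U}\frac{L(f)}{\|f\|^2},\qquad\phi(U)=\frac1{\mu(U)}\sum_{u\in U,\,v\notin U}w_{uv}.$$

With minima taken over all $k$-tuples of disjoint non-empty sets, put

$$\kappa_k=\min\sum_{i=1}^k\lambda(U_i),\qquad\Lambda_k=\min\max_i\lambda(U_i),\qquad\phi_k=\min\max_i\phi(U_i).$$

Let $\sigma_k=\Lambda_1+\dots+\Lambda_k$. Let $\nu_k$ be the minimum of $\sum_i\phi(V_i)$ over the $k$-partitions of $V$.

For $\mu\equiv1$ the number $\nu_k$ is the minimal weighted $k$-cut of [2]. We put $\kappa_0=\sigma_0=0$ and write $\kappa(z)$ and $\sigma(z)$ for the piecewise linear interpolations on $[0,n]$. Beyond $n$ all these quantities are $+\infty$.

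**Proposition 2.2.** *For $2\le k\le n$,*

$$\tfrac12\lambda_k\le\Lambda_k\le\phi_k\le\sqrt{2\Delta\Lambda_k},\qquad\max(S_k,\sigma_k)\le\kappa_k\le\nu_k\le2\sqrt{2\Delta k\kappa_k}.$$

**Proof.** These facts are standard. Take disjointly supported functions $g_1,\dots,g_k$ of norm one. They are orthonormal, which gives $S_k\le\kappa_k$. A pair $\{u,v\}$ meets at most two supports, so $L(\sum a_ig_i)\le2\sum a_i^2L(g_i)$, which gives $\lambda_k\le2\Lambda_k$. In any family of disjoint sets the $l$th smallest Dirichlet eigenvalue is at least $\Lambda_l$, so $\sigma_k\le\kappa_k$. Indicator functions show that $\lambda(U)\le\phi(U)$.

By the Cauchy–Schwarz inequality, $\sum w_{uv}|f(u)^2-f(v)^2|\le\sqrt{2\Delta L(f)}\,\|f\|$. Applying this to a minimizer for $\lambda(U)$, we find a level set $T\subseteq U$ of $f^2$ with $\phi(T)\le\sqrt{2\Delta\lambda(U)}$. This bounds $\phi_k$. Given $k$ disjoint sets $T$, add the uncovered vertices to the heaviest one. Its expansion is then at most the sum of the other expansions, and the bound on $\nu_k$ follows by Cauchy–Schwarz. □

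**Definition 2.3.** A representation $X$, of any dimension $d$, is *positive* if all coordinates of all $x_v$ are nonnegative and

$$\sum_v\mu_vx_vx_v^{\mathrm T}\preceq I_d.\tag{2.1}$$

The matrix in (2.1) is the Gram matrix of the coordinate functions. Its trace is $m(X)$ and its rank is at most $n$, so $m(X)\le n$. The dimension may be far larger than the mass, and the coordinate functions may all have full support.

**Theorem 2.4.** *Every positive representation $X$ satisfies*

$$\kappa(m(X))\le C\,L(X).$$

*Consequently, for every integer $1\le k\le n$, the infimum of the costs of the positive representations of mass $k$ lies between $\kappa_k/C$ and $\kappa_k$.*

The upper bound $\kappa_k$ in the second statement is immediate: take as coordinates the normalized nonnegative minimizers on $k$ optimal sets.

## 3. Comparison of the spectrum with the optimal clusterings

Throughout this section $H$ is connected and $2\le k\le n$. The function $\sum_je^{-t\lambda_j}$ decreases from $n$ to $1$ on $[0,\infty)$, so it takes the value $k$ exactly once.

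**Theorem 3.1.** *If $\sum_{j=1}^ne^{-t\lambda_j}=k$, then*

$$\sum_{j=1}^k\lambda_j\le\kappa_k\le C\sum_{j=1}^n\lambda_je^{-t\lambda_j}\tag{3.1}$$

*and*

$$\sum_{j=1}^k\lambda_j\le\nu_k\le C\Big(\Delta k\sum_{j=1}^n\lambda_je^{-t\lambda_j}\Big)^{1/2}.\tag{3.2}$$

For positive numbers $a_2,\dots,a_n$ let

$$M_s(a)=\Big(\frac1{n-1}\sum_{l=2}^na_l^s\Big)^{1/s}.$$

For $s=0,-\infty,+\infty$ this means the geometric mean, the minimum and the maximum, respectively.

**Theorem 3.2.** *For every $s\in[-\infty,\infty]$,*

$$\tfrac12M_s(\lambda)\le M_s(\Lambda)\le C\,M_s(\lambda),\tag{3.3}$$

*where $C$ does not depend on $s$. In particular $M_{2s}(\phi)\le C\sqrt{\Delta M_s(\lambda)}$.*

For $s=-1$ we obtain

$$\frac12\sum_{l=2}^n\frac1{\Lambda_l}\le\sum_{l=2}^n\frac1{\lambda_l}\le C\sum_{l=2}^n\frac1{\Lambda_l}\le2C\Delta\sum_{l=2}^n\frac1{\phi_l^2}.$$

The sum $\sum1/\lambda_l$ is Kemeny's constant in the normalized case. For $\mu\equiv1$ it is $1/n$ times the sum of the effective resistances between all pairs of vertices. Summing (1.1) instead would leave a factor $\log(l+1)$ in the $l$th term. For $s=0$ and $\mu\equiv1$, the matrix-tree theorem shows that the weighted number of spanning trees is $\frac1n\prod_{l\ge2}\Lambda_l$, up to a factor $C^n$.

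The next theorem uses only clusterings into at most $k^2$ parts.

**Theorem 3.3.** *We have*

$$\frac1{\lambda_k}\le C\sum_{k/2<l\le k^2}\frac1{l\Lambda_l}\tag{3.4}$$

*and*

$$\frac{c}{\omega_k}\sum_{j=1}^k\Lambda_j\le\sum_{j=1}^k\lambda_j\le2\sum_{j=1}^k\Lambda_j,\qquad\text{where }\ \omega_k=1+\Lambda_k\sum_{l=k}^{k^2}\frac1{\sigma_l}.\tag{3.5}$$

Since $\sigma_l\ge(l-k+1)\Lambda_k$, always $\omega_k\le2+2\ln k$. Likewise, using only the monotonicity of $\Lambda_l$ in (3.4) recovers the bound $\phi_k\le C\sqrt{\Delta\lambda_{2k}\log k}$ of [9]. Growth of $\Lambda_l$ at any fixed power rate removes the logarithm.

**Corollary 3.4.** *Let $a>0$ and $0<\beta\le2$.*

(i) *If $\Lambda_l\ge a(l/k)^\beta$ for $k/2<l\le k^2$, then $\lambda_k\ge c\beta a$.*

(ii) *The numbers $\min_{2\le l\le n}\lambda_l/l^\beta$ and $\min_{2\le l\le n}\Lambda_l/l^\beta$ agree up to a factor $C/\beta$.*

(iii) *If $d\ge1$ and $\phi_l\ge a\,l^{1/d}$ for all $l\ge2$, then $\lambda_k\ge c\,a^2k^{2/d}/(d\Delta)$.*

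The hypothesis of (iii) follows from the $d$-dimensional isoperimetric inequality $\phi(U)\ge a(\mu(V)/\mu(U))^{1/d}$ for $\mu(U)\le\mu(V)/2$, which is the kind of assumption made in [5]. It is weaker, because it permits small sets of small expansion as long as few of them are disjoint.

**Corollary 3.5.** *For $2\le l<k\le n$,*

$$\frac{\kappa_l}{l}\le C\lambda_k\,\frac{\ln(n/l)}{\ln(k/l)}.$$

This is a version of the small-set estimate of [1] with $l$ disjoint clusters in place of one small set. For $l=\lceil k/2\rceil$ the loss is $O(\ln(2n/k))$.

## 4. Proofs of the theorems

The proof of Theorem 2.4 uses several known devices:

- the radial projection and the spreading inequality of [9];
- the exponential clocks of [3];
- tensor powers, as in [4];
- taking one or two clusters from a cell according to its Gram matrix, as in [10].

Positivity is what allows the clocks to be used with no loss depending on $k$.

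**Lemma 4.1.** *In every dimension there is a random map $\psi=(\psi_a)_a$, defined on the nonnegative unit vectors, with the following properties.*

(i) *$0\le\psi_a(y)\le1$, and at most one $\psi_a(y)$ is nonzero.*

(ii) *$\mathrm P(\|\psi(y)\|=1)\ge0.99$.*

(iii) *$\mathrm P(\psi_a(y)\psi_a(y')>0\text{ for some }a)\le y^{\mathrm T}y'$.*

(iv) *$\mathrm E\|\psi(y)-\psi(y')\|^2\le C\|y-y'\|^2$.*

**Proof.** Let $\xi_a$ be independent exponential variables of mean one, one for each coordinate, and let $\varepsilon=1/100$. For a nonnegative $y\ne0$ put

$$\ell_a(y)=\ln(y_a^2/\xi_a),\qquad\psi_a(y)=\min\Big\{1,\ \frac1\varepsilon\Big(\ell_a(y)-\max_{b\ne a}\ell_b(y)\Big)_+\Big\}.$$

Here $\ln0$ and the empty maximum are $-\infty$. The map $\psi$ is continuous and satisfies (i). For real $h$, the law of the minimum of independent exponential variables gives

$$\mathrm P\big(\ell_a\ge\ell_b+h\text{ for all }b\ne a\big)=\frac{y_a^2}{y_a^2+e^h\sum_{b\ne a}y_b^2}.\tag{4.1}$$

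Let $y$ and $y'$ be unit vectors. Summing (4.1) over $a$ with $h=\varepsilon$ gives at least $e^{-\varepsilon}$, which proves (ii). With $h=0$ it bounds the probability in (iii) by $\sum_a\min(y_a^2,y_a'^2)\le y^{\mathrm T}y'$.

For (iv) follow the segment $y(s)=(1-s)y+sy'$, $0<s<1$, on which $\|y(s)\|^2\ge1/2$. Discard the coordinates that vanish identically. Then $\psi(y(s))$ is locally Lipschitz in $s$. For almost every $s$, its derivative vanishes unless the two largest $\ell_a$ differ by at most $\varepsilon$, and in that case it involves only these two. Hence

$$\|\dot\psi\|^2\le\frac2{\varepsilon^2}\sum_a\dot\ell_a^{\,2}\;\mathbf 1\big(\ell_a\ge\max_b\ell_b-\varepsilon\big).$$

We have $\dot\ell_a=2(y_a'-y_a)/y_a(s)$. By (4.1) with $h=-\varepsilon$, the $a$th indicator has expectation at most $2e^\varepsilon y_a(s)^2$. Thus $\mathrm E\|\dot\psi\|^2\le16e^\varepsilon\varepsilon^{-2}\|y-y'\|^2$. Integration over $s$ and Cauchy–Schwarz give (iv). □

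**Lemma 4.2.** *Let $X$ vanish outside $U$, let $G=\sum_v\mu_vx_vx_v^{\mathrm T}$, and suppose that $\eta=\operatorname{tr}G-\|G\|$ is positive, where $\|G\|$ is the operator norm. Then $U$ contains two disjoint non-empty sets with Dirichlet eigenvalues at most $L(X)/\eta$.*

**Proof.** Since $G$ has rank at least two, $|U|\ge2$. Restrict the form $L$ to functions supported in $U$. Let $g\ge0$ and $g'$ be orthonormal eigenfunctions for its two smallest eigenvalues $\lambda(U)\le\lambda'$.

Each coordinate function $f$ of $X$ satisfies $L(f)\ge\lambda'(\|f\|^2-\langle f,g\rangle^2)$, and $\sum_f\langle f,g\rangle^2\le\|G\|$. Summing over the coordinates gives $\lambda'\le L(X)/\eta$.

If $g'$ changes sign, then $L(g'_+)\le\langle g'_+,\boldsymbol Bg'\rangle=\lambda'\|g'_+\|^2$, and similarly for $g'_-$. We take the supports of these two functions. If $g'$ does not change sign, orthogonality forces $g$ and $g'$ to have disjoint supports, and we take those. □

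**Proof of Theorem 2.4.** We may assume $z=m(X)>0$. We shall construct a list of *items*, each having a *price* and a *weight* in $[0,1]$, such that

(a) any $l$ items yield $l$ disjoint non-empty sets whose Dirichlet eigenvalues add up to at most the total price of these items;

(b) the weights add up to at least $z$;

(c) the sum of weight times price is at most $C\,L(X)$.

This suffices. By (b) there are at least $\lceil z\rceil$ items. If their prices are $p_1\le p_2\le\cdots$, then the sum in (c) is at least

$$p_1+\dots+p_{\lfloor z\rfloor}+(z-\lfloor z\rfloor)\,p_{\lceil z\rceil},$$

and by (a) this is at least $\kappa(z)$.

(i) *Heavy directions.* On $W=\{v:x_v\ne0\}$ put $y_v=x_v/\|x_v\|$ and $\rho_v=\mu_v\|x_v\|^2$. Then $\rho(W)=z$, and (2.1) says that

$$\sum_{v\in W}\rho_v\,(y^{\mathrm T}y_v)^2\le1\quad\text{for every unit vector }y.\tag{4.2}$$

Let $N(y,h)=\{v\in W:\|y_v-y\|\le h\}$. By (4.2),

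$$\rho(N(y,1/2))\le(8/7)^2<4/3.\tag{4.3}$$

Put $r=1/200$, and call a unit vector $y$ *heavy* if $\rho(N(y,r))\ge2/3$. Choose a maximal list of heavy vectors $c_i$, possibly empty, for which the sets $N(c_i,r)$ are disjoint. By (4.3), distinct $c_i$ are more than $1/2-r>2/5$ apart. Let $\delta(y)=\min_i\|y-c_i\|$, with $\delta=\infty$ if the list is empty, and put

$$O=\{v\in W:\delta(y_v)>3r\},\qquad z_1=\rho(O).$$

By maximality, $y_u$ is not heavy for $u\in O$. Fix an absolute integer $q$ with $(1-r^2/2)^{q-2}\le1/30$. Separating the vertices of $N(y_u,r)$ from the others, and using (4.2) for the latter, we get

$$\sum_{v\in W}\rho_v\,(y_u^{\mathrm T}y_v)^q\le\frac23+\frac1{30}=0.7\qquad(u\in O).\tag{4.4}$$

(ii) *Localization.* Choose $\tau$ uniformly in $[4r,1/5]$ and define

$$\chi_i(y)=\min\Big\{1,\frac{(\tau-\|y-c_i\|)_+}r\Big\}\quad(i\ge1),\qquad\chi_0(y)=\min\Big\{1,\frac{(\delta(y)-\tau)_+}r\Big\}.$$

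These functions are $1/r$-Lipschitz, and at each point at most one of them is nonzero. Independently of $\tau$, take $\psi$ from Lemma 4.1 in dimension $d^q$. Define representations $X_i$ $(i\ge1)$ and functions $g_a$, vanishing outside $W$, by

$$X_i(v)=\chi_i(y_v)\,x_v,\qquad g_a(v)=\|x_v\|\,\chi_0(y_v)\,\psi_a(y_v^{\otimes q}).$$

All their supports are pairwise disjoint. Let $T=\sum_iL(X_i)+\sum_aL(g_a)$. We claim that

$$\mathrm E\,T\le C\,L(X).\tag{4.5}$$

Indeed, $T$ is the cost of the representation $v\mapsto\|x_v\|\Phi(y_v)$, where $\Phi(y)$ consists of the blocks $\chi_i(y)y$ and the block $\chi_0(y)\psi(y^{\otimes q})$. We have $\|\Phi\|\le1$, and at most two blocks contribute to $\Phi(y)-\Phi(y')$. Also

$$\|y^{\otimes q}-y'^{\otimes q}\|^2=2-2(y^{\mathrm T}y')^q\le q\|y-y'\|^2 .$$

So Lemma 4.1(iv) gives $\mathrm E\|\Phi(y)-\Phi(y')\|^2\le C\|y-y'\|^2$. For $\alpha\ge\alpha'\ge0$ we have

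$$\|\alpha\Phi(y)-\alpha'\Phi(y')\|\le(\alpha-\alpha')+\alpha'\|\Phi(y)-\Phi(y')\|,$$

while $\|\alpha y-\alpha'y'\|^2=(\alpha-\alpha')^2+\alpha\alpha'\|y-y'\|^2$. This proves (4.5), one pair of vertices at a time.

(iii) *The items.* For each nonzero $g_a$ put $\gamma_a=\|g_a\|^2$. Create an item with price $\lambda(\operatorname{supp}g_a)$ and weight $\min(1,2\gamma_a)$. Weight times price is at most $2L(g_a)$, and the weight is at least $2\gamma_a-\gamma_a^2$.

For each $i\ge1$ let $U_i$ be the support of $X_i$, let $G_i$ be its matrix of second moments, and put $m_i=\operatorname{tr}G_i$ and $\eta_i=m_i-\|G_i\|$. Let $b_i$ be the part of the mass $m_i$ carried by the vertices outside $N(c_i,3r)$. Since $\chi_i(y_v)=1$ on $N(c_i,3r)$, (4.3) gives $2/3+b_i\le m_i\le4/3$. Hence $m_i+b_i\le2$. Since $G_i\preceq I$, we have $\eta_i\ge m_i-1$.

Put $\rho_v'=\chi_i(y_v)^2\rho_v$. If $u\in N(c_i,r)$ and $v\notin N(c_i,3r)$, then $0\le y_u^{\mathrm T}y_v\le1-2r^2$. Therefore

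$$\tfrac83\eta_i\ge m_i^2-\|G_i\|^2\ge m_i^2-\operatorname{tr}G_i^2=\sum_{u,v}\rho'_u\rho'_v\big(1-(y_u^{\mathrm T}y_v)^2\big)\ge2\cdot\tfrac23\,b_i\cdot2r^2 .$$

Thus $b_i\le\eta_i/r^2$, and so $m_i+b_i-1\le(1+r^{-2})\eta_i$.

Create an item with weight $1$ and price $\lambda(U_i)$, which is at most $L(X_i)/m_i\le\frac32L(X_i)$. If $m_i+b_i>1$, then $\eta_i>0$, and we create a second item with weight $m_i+b_i-1$ and price $2L(X_i)/\eta_i$. For both items, weight times price is at most $C\,L(X_i)$.

Both prices are at least $\lambda(U_i)$. So if just one of these items is selected we use the set $U_i$, and if both are selected we use the two sets of Lemma 4.2. This proves (a). Moreover, the sum in (c) is at most $CT$.

(iv) *The total weight.* We have $\sum_i(m_i-b_i)=z-z_1$. Hence the total weight is at least $z-z_1+Y$, where

$$Y=2\Big(\sum_ib_i+\sum_a\gamma_a\Big)-\sum_a\gamma_a^2 .$$

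Only vertices $v\in O$ contribute to the bracket, each at most $\rho_v$. So $Y\le2z_1$.

A vertex $v\in O$ contributes exactly $\rho_v$ if $|\delta(y_v)-\tau|\ge r$ and $\|\psi(y_v^{\otimes q})\|=1$. This has probability at least $\frac{17}{18}\cdot0.99=0.935$. By Lemma 4.1(iii) and (4.4),

$$\mathrm E\sum_a\gamma_a^2\le\sum_{u,v\in O}\rho_u\rho_v\,(y_u^{\mathrm T}y_v)^q\le0.7z_1 .$$

It follows that $\mathrm EY\ge1.1z_1$. Together with $Y\le2z_1$ this gives $\mathrm P(Y\ge z_1)\ge1/10$. (If $z_1=0$, then $Y=0$ and the probability is one.) By Markov's inequality, $\mathrm P(T>20\,\mathrm ET)\le1/20$. So some outcome has both $Y\ge z_1$ and $T\le20\,\mathrm ET$. For this outcome (b) holds, and (c) follows from (4.5). □

**Lemma 4.3.** *Let $P$ be the orthogonal projection onto the functions that are constant on the classes of a partition of $V$. Put $Z(t)=\sum_j\|Pf_j\|^2e^{-t\lambda_j}$. Then $Z(0)$ is the number of classes, and*

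$$\sigma(Z(t))\le\kappa(Z(t))\le-C\,Z'(t)\qquad(t\ge0).\tag{4.6}$$

**Proof.** Take as coordinates the functions $e^{-t\boldsymbol B/2}\mathbf 1_A/\sqrt{\mu(A)}$, where $A$ runs over the classes. They are nonnegative, because the off-diagonal entries of $-\boldsymbol B$ are. They are the images of an orthonormal system under a contraction, so (2.1) holds. The mass is $\operatorname{tr}Pe^{-t\boldsymbol B}=Z(t)$ and the cost is $\operatorname{tr}P\boldsymbol Be^{-t\boldsymbol B}=-Z'(t)$. Apply Theorem 2.4. □

**Proof of Theorem 3.1.** Apply Lemma 4.3 to the partition into single vertices, for which $P=I$, and use Proposition 2.2. □

**Proof of Theorem 3.2.** The lower bound in (3.3) follows from Proposition 2.2, which also gives the last assertion once (3.3) is known. By continuity it suffices to prove the upper bound for finite $s\ne0$.

*The case $s\ge1$.* Let $d_1\le\dots\le d_n$ be the diagonal entries of $\boldsymbol B$. Using single vertices as clusters we get $\Lambda_l\le d_l$. By Jensen's inequality, $\sum_ld_l^s\le\operatorname{tr}\boldsymbol B^s$. Hence $M_s(\Lambda)\le M_s(\lambda)$.

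*The case $s<1$.* Put $Z(t)=\sum_je^{-t\lambda_j}$, $p=-Z'$ and $g=-p'/p$. Since $p$ is log-convex, $g$ is nonincreasing. So the function $b$ on $(1,n]$ defined by $b(Z(t))=g(t)$ is positive and nondecreasing. By (4.6),

$$\int_1^{Z(t)}\Lambda_{\lceil\zeta\rceil}\,d\zeta=\sigma(Z(t))\le Cp(t)=C\int_t^\infty gp=\int_1^{Z(t)}Cb(\zeta)\,d\zeta.\tag{4.7}$$

The function $F(u)=u^s/s$ is increasing and concave, so

$$F(\Lambda_{\lceil\zeta\rceil})-F(Cb(\zeta))\le F'(Cb(\zeta))\,\big(\Lambda_{\lceil\zeta\rceil}-Cb(\zeta)\big).$$

The factor $F'(Cb)$ is positive and nonincreasing, so it is a mixture of indicators of initial intervals of $(1,n]$. By (4.7), the right side has nonpositive integral. For either sign of $s$ this gives

$$M_s(\Lambda)\le C\Big(\frac1{n-1}\int_0^\infty g^sp\,dt\Big)^{1/s}.$$

Termwise integration yields

$$J:=\int_0^\infty t^{-s}p\,dt=\Gamma(1-s)\sum_{j\ge2}\lambda_j^s,\qquad\int_0^\infty(tg)\,t^{-s}p\,dt=(1-s)J.$$

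Thus $tg(t)$ has mean $1-s$ with respect to the probability density $t^{-s}p/J$. Its power mean of order $s<1$ is no larger, that is, $(J^{-1}\int g^sp)^{1/s}\le1-s$. Hence

$$M_s(\Lambda)\le C\,(1-s)\,\Gamma(1-s)^{1/s}\,M_s(\lambda).$$

It remains to bound the coefficient. Put $x=1-s$ and $h(x)=\ln\Gamma(x)-(x-1)(\ln x-1)$. Then $h(1)=0$, and $h'(x)=(\ln\Gamma)'(x+1)-\ln x\ge0$ by the convexity of $\ln\Gamma$. Therefore

$$\ln\big((1-s)\Gamma(1-s)^{1/s}\big)=1-\frac{h(x)}{x-1}\le1 .\qquad\square$$

For Theorem 3.3 we start the heat flow from a clustering of the optimal representatives $x_v^*$. The next lemma shows that if they cannot be clustered accurately around $O(k^3)$ centres, then $k^2$ good clusters exist for another reason.

**Lemma 4.4.** *There are a number $D\ge0$ and a partition of $V$ into at most $433k^3$ classes, with projection $P$, such that*

(i) $\sum_{j=1}^k\|Pf_j\|^2\ge k-D$;

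(ii) *if $D\ge1/4$, then $k^2\le n$ and $D\,\sigma(k^2)\le Ck^2S_k\ln k$.*

**Proof.** Write $x_v=x_v^*$ and $\varepsilon=1/(432k^2)$. For a non-empty set $\mathcal C\subseteq\{0\}\cup\{x_v:v\in V\}$ of centres, put $r_v=\operatorname{dist}(x_v,\mathcal C)$ and $D=\sum_v\mu_vr_v^2$. Choose $\mathcal C$ to minimize $D+\varepsilon|\mathcal C|$.

Comparison with $\{0\}$ gives $D\le k$ and $|\mathcal C|\le k/\varepsilon+1\le433k^3$. Assign each vertex to a nearest centre. For the resulting partition $\sum_{j\le k}\|f_j-Pf_j\|^2\le D$, which is (i).

Adding the centre $x_u$ cannot decrease $D$ by more than $\varepsilon$. Hence, for every $u$,

$$\sum_{v:\ \|x_u-x_v\|\le r_v/2}\mu_vr_v^2\le\tfrac43\varepsilon.\tag{4.8}$$

Let $h$ run over the integer powers of two. Put $a_h(v)=\min(r_v-h,\,4h-r_v)_+$ and $s=4\ln(k/\varepsilon)$, and define

$$K(u,v)=\sum_ha_h(u)\,a_h(v)\,\exp\big(-s\|x_u-x_v\|^2/h^2\big).$$

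For each $v$, at most two values $a_h(v)$ are nonzero. For these $h<r_v$ and $a_h(v)\le\frac32h$. If $r_v>0$, the value of $h$ with $\frac32h\le r_v<3h$ gives $a_h(v)\ge r_v/3$.

The exponential in $K$ is a positive constant times

$$\int_{R^k}e^{-2s\|\xi-x_u\|^2/h^2}\,e^{-2s\|\xi-x_v\|^2/h^2}\,d\xi .$$

So $K$ is a limit of finite sums of matrices $ff^{\mathrm T}$ with $f\ge0$. These sums form a closed cone, the cone of completely positive matrices. Thus $K(u,v)=\tilde x_u^{\mathrm T}\tilde x_v$ for some finite-dimensional representation $\tilde X$ with nonnegative coordinates. We estimate its mass, its cost and its second moments.

First, $m(\tilde X)\ge D/9$.

Second, $|a_h(u)-a_h(v)|\le\|x_u-x_v\|$, and so

$$\|\tilde x_u-\tilde x_v\|^2=\sum_h\Big[(a_h(u)-a_h(v))^2+2a_h(u)a_h(v)\big(1-e^{-s\|x_u-x_v\|^2/h^2}\big)\Big]\le(4+9s)\|x_u-x_v\|^2 .$$

Hence $L(\tilde X)\le CS_k\ln k$.

Third, $K(u,v)\le5r_v^2\exp(-s\|x_u-x_v\|^2/r_v^2)$ if $r_v>0$, and $K(u,v)=0$ otherwise. By (4.8),

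$$\sum_vK(u,v)\mu_v\le5\big(\tfrac43\varepsilon+De^{-s/4}\big)\le12\varepsilon .$$

The matrices $(K(u,v)\mu_v)$ and $\sum_v\mu_v\tilde x_v\tilde x_v^{\mathrm T}$ have the same nonzero eigenvalues, so the latter is at most $12\varepsilon I$.

Now let $D\ge1/4$, and rescale $\tilde X$ to have mass $k^2$. Its cost and second moments are multiplied by at most $9k^2/D\le36k^2$. Since $36k^2\cdot12\varepsilon=1$, the rescaled representation is positive. Therefore $k^2\le n$, and Theorem 2.4 gives (ii). □

**Proof of Theorem 3.3.** We first show that

$$k-z\le CS_k\int_z^{k^2}\frac{d\zeta}{\sigma(\zeta)}\qquad\text{for }1<z\le k-\tfrac12 .\tag{4.9}$$

The function $\sigma$ is convex and $\sigma(0)=0$, so $\zeta/\sigma(\zeta)$ is nonincreasing for $\zeta>1$. Since $\ln(433k)\le10\ln k$, this gives

$$\frac1{10}\int_{k^2}^{433k^3}\frac{d\zeta}{\sigma(\zeta)}\le\frac{k^2\ln k}{\sigma(k^2)}\le\int_k^{k^2}\frac{d\zeta}{\sigma(\zeta)}.\tag{4.10}$$

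Take $D$ and $P$ from Lemma 4.4. If $D\ge(k-z)/2$, then (4.9) follows from part (ii) of that lemma and (4.10).

Otherwise let $Z$ be as in Lemma 4.3, and put $t_0=(k-z)/(2S_k)$. For $0\le t\le t_0$,

$$433k^3\ge Z(t)\ge\sum_{j\le k}\|Pf_j\|^2(1-t\lambda_j)\ge k-D-tS_k\ge z .$$

Dividing (4.6) by $\sigma(Z(t))$ and integrating over $[0,t_0]$, we get $t_0\le C\int_z^{433k^3}d\zeta/\sigma(\zeta)$. With (4.10) this proves (4.9).

For (3.4) take $z=3k/4$. Use $S_k\le k\lambda_k$ and $\sigma(\zeta)\ge\frac\zeta3\Lambda_{\lceil2\zeta/3\rceil}$. Then

$$\frac1{\lambda_k}\le C\int_{k/2}^{k^2}\frac{du}{u\Lambda_{\lceil u\rceil}}\le2C\sum_{k/2<l\le k^2}\frac1{l\Lambda_l}.$$

For (3.5) choose $z>1$ with $\sigma(z)=\sigma_k/2$. The slope of $\sigma$ on $[z,k]$ is at most $\Lambda_k$, so $k-z\ge\sigma_k/(2\Lambda_k)\ge1/2$. Split the integral in (4.9) at $k$ and divide by $k-z$. This gives

$$1\le CS_k\Big(\frac2{\sigma_k}+\frac{2\Lambda_k}{\sigma_k}\sum_{l=k}^{k^2}\frac1{\sigma_l}\Big)=\frac{2C\omega_kS_k}{\sigma_k}.$$

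The upper bound in (3.5) follows from $\lambda_j\le2\Lambda_j$. □

**Proof of Corollary 3.4.** We have $\sum_{l>k/2}k^\beta l^{-1-\beta}\le2^\beta(1+1/\beta)\le12/\beta$, so (i) follows from (3.4). Part (ii) follows from (i), applied for each $k$, and from $\lambda_l\le2\Lambda_l$. For (iii) take $\beta=2/d$ and use $\Lambda_l\ge\phi_l^2/(2\Delta)$. □

**Proof of Corollary 3.5.** Discarding the worst sets of an optimal family shows that $\kappa(\zeta)\ge\zeta\kappa_l/l$ for $\zeta\ge l$. Take $P=I$ in Lemma 4.3. For $t\le t_0=\ln(k/l)/\lambda_k$ we have $Z(t)\ge ke^{-t\lambda_k}\ge l$, and hence $\kappa_l/l\le-CZ'/Z$. Integration over $[0,t_0]$ gives $t_0\kappa_l/l\le C\ln(n/l)$. □

## 5. Some remarks and examples

In the examples $\mu\equiv1$ and $H$ is an ordinary graph, so $\boldsymbol B$ is half of the usual graph Laplacian.

**Example 5.1.** Let $H$ be the $d$-dimensional *cube*. Its eigenvalues are $j=0,\dots,d$, with multiplicities $\binom dj$. The logarithmic Sobolev inequality [8] states that $\sum_vf(v)^2\ln(nf(v)^2)\le2L(f)$ when $\|f\|=1$. By Jensen's inequality, $\lambda(U)\ge\frac12\ln(n/|U|)$. Hence

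$$\Lambda_k\ge\tfrac12\ln k,\qquad\kappa_k\ge\tfrac12k\ln k .$$

For $k\le d+1$ we have $S_k=k-1$. So nonnegativity cannot be dropped from Theorem 2.4, and Theorem 3.2 has no termwise analogue.

If $\sum_je^{-t\lambda_j}=(1+e^{-t})^d=k$, then

$$\sum_j\lambda_je^{-t\lambda_j}=k\,\frac{de^{-t}}{1+e^{-t}}\le k\ln k .$$

Thus the upper bound in (3.1) has the right order on the cube for every $k$.

For $2\le k\le d+1$ the left side of (3.4) is $1$ and the right side is bounded, so (3.4) is sharp as well. If the sum were stopped at $k^{1+\varepsilon}$, it would be at most $2\ln(1+\varepsilon)+o(1)$ as $k\to\infty$. Hence the upper limit $k^2$ cannot be replaced by $k^{1+o(1)}$.

**Example 5.2.** The upper bound in (3.1) does not always have the order of $\kappa_k$. Join two copies of the *complete graph* $K_N$ by a perfect matching. For large $N$ we have $\kappa_2=1$, and

$$\sum_je^{-t\lambda_j}=(1+e^{-t})\big(1+(N-1)e^{-tN/2}\big).$$

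This equals $2$ at $t\sim4N^{-1}\ln N$, where $\sum_j\lambda_je^{-t\lambda_j}\sim2\ln N$. The excess comes from the many large eigenvalues. Theorem 3.3 is not affected by them, since $\omega_2\le2+2\ln2$.

**Remark 5.3.** The sum in (3.4) cannot start at $l=k$: for $k=n$ it would reduce to $1/(n\Lambda_n)\le2/(n\lambda_n)$. Our bounds with exactly $k$ clusters, (3.1), (3.2) and (3.5), concern sums over the clusters. We have not derived from them Li's bound (1.1) on the worst of $k$ clusters. The absolute constants produced by the proofs are large, and we have not tried to optimize them.
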